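# Small Encoding Formulations that Simulate SOS1 Branching through Split Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incremental formulation of a choice among $n$ alternatives reproduces SOS1 branching, but it has $n-1$ binary variables. We show that for $N$ choices, $O(N^2\log^3 n)$ binary variables per choice are enough if one may branch on sums of them. Every SOS1 tree is then simulated exactly by a tree that is larger by a factor $O(N\log n)$. If each branch may leave weight $\varepsilon$ on the alternatives it excludes, $O(\varepsilon^{-2}\log^3 n)$ variables and a factor $O(\log n)$ suffice for all $N$.

We also prove lower bounds for branch-and-bound without cutting planes. Suppose that the choices are formulated separately, with integer variables in $\{0,\dots,U\}$. Up to factors polylogarithmic in $n/\varepsilon$, simulation with tolerance $\varepsilon$ and polynomial overhead for all $N$ then takes $\min\{\varepsilon^{-2},\,1+n/\log(2U)\}$ variables per choice. Exact simulation with polynomial overhead and polynomially bounded integer variables needs $\Omega(\min\{n,N\}/\log^2(nN))$ variables per choice, even if the choices are formulated jointly.

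*Keywords:* Mixed Integer Programming, Formulations, Branch-and-Bound, Special Ordered Sets

## 1. Introduction

In Mixed Integer Programming (MIP), a choice among $n$ alternatives is described by the set $D^n$ of vertices of the simplex $\Delta^n:=\{y\in\mathbb R^n_+:\sum_i y_i=1\}$. An *encoding formulation* assigns distinct codes $b^1,\dots,b^n\in\{0,1\}^m$ to the alternatives and models $y\in D^n$ as

$$y\in\Delta^n,\qquad u=\sum_{i=1}^n b^iy_i,\qquad u\in\mathbb Z^m. \tag{1}$$

All encodings give the same LP relaxation in $y$, and all extend to unions of polyhedra with a common recession cone [1]. They differ in size and in how they branch. The binary encoding needs only $\lceil\log_2 n\rceil$ variables [2]. The incremental encoding has the $n-1$ variables $u_t=y_{t+1}+\dots+y_n$, and branching on these is the SOS1 branching of Beale and Tomlin [3].

Yıldız and Vielma [1] gave a problem that takes one branching with the incremental encoding and $\log_2 n$ with the binary one. They also proposed a hierarchy of encodings between the two. This raises a basic question: how many integer variables does a formulation need in order to branch as well as the incremental one on every problem?

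Two lines of work bear on this question. The first builds on the embedding formulations of Vielma [4]. Huchette and Vielma [5] designed logarithmic zig-zag encodings that imitate incremental branching and perform well in practice, although their subproblems have weaker relaxations. In [6] they use only two control variables, together with custom branching schemes. The second line compares binarizations of an integer variable. Owen and Mehrotra [7] showed that binary expansions can branch poorly. Dash, Günlük and Hildebrand [8] proved that certain binarizations of linear size have the strongest split closures, and suggested studying smaller ones. Aprile, Conforti and Di Summa [9] compare binarizations through sequential convexification. We know of no earlier encoding with $o(n)$ integer variables whose trees are guaranteed to be within a polynomial of the SOS1 trees as the number of choices grows.

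We construct such encodings for branch-and-bound with split disjunctions. For $N$ choices, $O(N^2\log^3 n)$ binary variables per choice simulate every SOS1 tree exactly, with $O(N\log n)$ times as many leaves. With a tolerance $\varepsilon$, the dependence on $N$ disappears and $O(\varepsilon^{-2}\log^3 n)$ variables suffice (Theorem 3.3). The encodings do not depend on the objective or on the other constraints. A second construction reaches tolerance $\varepsilon$ with ordinary variable branching and $\lceil\log_2 n\rceil+2$ integer variables, two of which have exponentially large range (Proposition 3.4).

For formulations that treat the choices separately, the better of these two constructions is optimal up to polylogarithmic factors, for every tolerance below $1/2$ and every range, as $N\to\infty$ (Corollary 4.3). For exact simulation, we show that a polynomial dependence on $N$ is unavoidable for large $n$ in any formulation with polynomially bounded integer variables (Corollary 4.5). Here a gap between $N$ and $N^2$ remains. Both lower bounds allow arbitrary branching on the integer variables, but no cutting planes.

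Our codes combine superimposed codes and Bloom filters [10, 11] with dyadic intervals, as is done for range queries in [12]. The lower bounds use the convexity of leaves, as in [13, 14]. Lemma 4.1 is a weighted form of the determinant argument known from linear bandits [15].

Section 2 defines simulation, Section 3 gives the constructions and Section 4 proves the lower bounds. Section 5 discusses the consequences for selecting an encoding. Throughout, $n\ge2$, $[n]:=\{1,\dots,n\}$, $\log$ is to base two and $L:=\lceil\log n\rceil$. We write $e^i$ for the $i$th unit vector and $y(E):=\sum_{i\in E}y_i$, and we abbreviate $y([n]\setminus[t])$ to $y(>t)$, and similarly for other ranges.

## 2. Formulations and Branching Trees

We consider problems with $N$ choices $y^1,\dots,y^N\in D^n$, an arbitrary objective, and arbitrary further constraints and continuous variables. A *selection* is a vector $x\in[n]^N$, and $e(x):=(e^{x_1},\dots,e^{x_N})$. As in [1], the choices are formulated independently of the rest of the problem.

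A *formulation* with $d$ integer variables of *range* $U\in\mathbb Z_{\ge1}$ is a convex set $Q\subseteq(\Delta^n)^N\times[0,U]^d$ whose points $(y,u)$ with $u\in\mathbb Z^d$ project exactly onto $(D^n)^N$. Auxiliary continuous variables are allowed and have been projected out. The formulation is *separable* if it is a product of $N$ formulations of a single choice. Using (1) for each choice, with variables $(y^k,u^k)$, gives a separable formulation.

A *branching tree* for $Q$ is a finite rooted tree whose nodes are convex subsets of $\mathbb R^d$. The root is $\mathbb R^d$. The children of a node $W$ are subsets of $W$ that together contain every integer point of $W$ that occurs in $Q$. The *relaxation* of $W$ is

$$Y(W):=\{y:\ (y,u)\in Q\text{ for some }u\in W\}.$$

In a *split tree*, every branching has the form $\pi\cdot u\le\pi_0$ or $\pi\cdot u\ge\pi_0+1$, with $\pi$ and $\pi_0$ integral. *Variable branching* is the case where $\pi$ is a unit vector.

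An *SOS1 tree* branches on $y^k(>t)=0$ (down) or $y^k(\le t)=0$ (up). Its nodes are boxes $B=\prod_k\{l_k,\dots,r_k\}$ of selections, which we take to be nonempty. For $0\le\varepsilon<1$, let

$$Y_\varepsilon(B):=\{y\in(\Delta^n)^N:\ y^k(<l_k)\le\varepsilon,\ \ y^k(>r_k)\le\varepsilon,\ \ \forall k\in[N]\}.$$

Thus $Y_0(B)$ is the relaxation of $B$ in the incremental formulation. The set $Y_\varepsilon(B)$ is the same relaxation when the bounds on the incremental variables are enforced with tolerance $\varepsilon$.

A branching tree *$\varepsilon$-simulates* an SOS1 tree if, for each of its leaves $W$, there is a leaf $B$ of the SOS1 tree with $Y(W)\subseteq Y_\varepsilon(B)$. The simulation is *exact* if $\varepsilon=0$. An exact simulation certifies every bound and every infeasibility that the SOS1 tree certifies, whatever the rest of the problem is.

Our lower bounds use one family of problems. For $T\in[n]^N$, consider

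$$\max\ \sum_{k=1}^N y^k(>T_k)\qquad\text{s.t.}\qquad y^k(>T_k)\le\tfrac12,\quad y^k\in D^n,\quad\forall k\in[N]. \tag{2}$$

The optimal value is zero. A branching tree *proves the bound* $\gamma$ for (2) if every $y$ that lies in the relaxation of a leaf and satisfies the inequalities in (2) has objective value at most $\gamma$.

Let $\mathcal C_T$ be the SOS1 tree that branches on $y^k$ at $T_k$ for $k=1,\dots,N$, skipping any $k$ with $T_k=n$, and continues only in the down-branches. It has at most $N+1$ leaves. If $\varepsilon<1/2$, then any tree that $\varepsilon$-simulates $\mathcal C_T$ proves the bound $\varepsilon N$. Indeed, each up-branch has $y^k(>T_k)\ge1-\varepsilon>1/2$, and the remaining leaf has objective value at most $\varepsilon N$.

## 3. Small Encodings

Let $\mathcal E$ consist of the sets $[t]$ and $[n]\setminus[t]$ for $t\in[n-1]$. These are the sets that an SOS1 branch can exclude. All our encodings have $L$ coordinates that hold the binary digits of $i-1$. These digits make (1) a valid formulation even when the other coordinates are general integers.

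The first step is to show that a linear form that is large on $E$ and small elsewhere can stand in for $y(E)$.

**Lemma 3.1.** *Let $0<\varepsilon<1$, and let the codes $b^1,\dots,b^n\in\mathbb Z^m_+$ contain the binary digits. Suppose that for each $E\in\mathcal E$ there are an integral linear form $g_E$ and an integer $c_E\ge0$ such that*

$$0\le g_E(b^i)\le c_E\quad(i\notin E),\qquad g_E(b^i)\ge\max\{1,c_E/\varepsilon\}\quad(i\in E). \tag{3}$$

*Then every SOS1 tree with $S$ leaves is $\varepsilon$-simulated by a split tree that branches only on digits and on the forms $g_E(u^k)$. This tree has one leaf for each SOS1 leaf $B$, and at most $(S-1)(L+1)$ further leaves, all with empty relaxations. The leaf for $B$ satisfies $g_E(u^k)\le c_E$ for every $k$ and every nonempty $E\in\{[l_k-1],\,[n]\setminus[r_k]\}$.*

*Proof.* By (3), the inequality $g_E(u^k)\le c_E$ implies $y^k(E)\le\varepsilon$.

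Consider an SOS1 branching on $y^k$ at $t$, and put $E:=[n]\setminus[t]$ and $E':=[t]$. Branch first on $g_E(u^k)$, and let the side $g_E(u^k)\le c_E$ represent the down-branch. On the other side, branch on $g_{E'}(u^k)$, and let $g_{E'}(u^k)\le c_{E'}$ represent the up-branch. One node remains, and it satisfies

$$g_E(u^k)>c_E,\qquad g_{E'}(u^k)>c_{E'}. \tag{4}$$

By (3), no $y^k$ supported in $E$ or in $E'$ satisfies (4). In this node we branch on the digits of choice $k$, most significant first, as long as the current interval of alternatives contains both $t$ and $t+1$. At each depth at most one interval does so. This gives at most $L+1$ leaves, all with empty relaxations.

We apply this replacement to all $S-1$ branchings. Each nontrivial bound $l_k$ or $r_k$ of a leaf $B$ comes from a branching on the path to $B$, which gives the last claim and hence the simulation. □

The point of the lemma is that no subtree is ever duplicated. The next step is to find forms satisfying (3) with few binary variables. For exact simulation, each form must also be a sum of many parts, any one of which can exclude $E$ completely.

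**Lemma 3.2.** *Let $q\ge1$ be an integer and $R:=4qL$. There are codes $b^1,\dots,b^n\in\{0,1\}^m$ with $m\le49q^2L^3$ that contain the binary digits and have the following property. For each $E\in\mathcal E$ there are forms $f_{E,1},\dots,f_{E,R}$, which are sums over pairwise disjoint sets of coordinates, such that*

$$f_{E,\rho}(b^i)\ge1\quad(i\in E,\ \rho\in[R]),\qquad\sum_{\rho=1}^Rf_{E,\rho}(b^i)\le2L-1\quad(i\notin E). \tag{5}$$

*Proof.* We may assume $n=2^L$, since surplus codes can be deleted. For $\ell\in\{0,\dots,L-1\}$, partition $[n]$ into consecutive intervals of length $2^\ell$, called the intervals of level $\ell$. By the binary expansion of $|E|$, each $E\in\mathcal E$ is the disjoint union of a family $\mathcal D(E)$ that has at most one interval of each level.

Let $K:=12qL$. For each $\rho\in[R]$ and each interval $I$, choose a color $\varphi_\rho(I)\in[K]$ uniformly and independently. Besides the digits, the code $b^i$ has a coordinate for each triple $(\rho,\ell,\kappa)$ with $\kappa\in[K]$. This coordinate is one exactly when the level-$\ell$ interval containing $i$ has color $\kappa$ under $\varphi_\rho$. Hence $m=L+RLK\le49q^2L^3$. Define

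$$f_{E,\rho}(u):=\sum_{I\in\mathcal D(E)}u_{(\rho,\ \mathrm{level}(I),\ \varphi_\rho(I))}.$$

If $i\in E$, then $i$ lies in some $I\in\mathcal D(E)$, and the corresponding term of $f_{E,\rho}(b^i)$ is one.

If $i\notin E$, then $\sum_\rho f_{E,\rho}(b^i)$ is a sum of at most $RL$ indicators. Each says that two different intervals have the same color, so it has probability $1/K$. The indicators are independent because they concern different pairs $(\rho,\ell)$. Therefore

$$\Pr\Big[\sum_\rho f_{E,\rho}(b^i)\ge2L\Big]\le\binom{RL}{2L}K^{-2L}\le\Big(\frac{eR}{2K}\Big)^{2L}=\Big(\frac e6\Big)^{2L}.$$

There are $n(n-1)<2^{2L}$ pairs $(E,i)$ with $i\notin E$. So (5) fails with probability less than $(e/3)^{2L}<1$. □

Combining the two lemmas gives our main result.

**Theorem 3.3.** *For every integer $q\ge1$ there is an encoding $b^1,\dots,b^n\in\{0,1\}^m$ with $m\le49q^2L^3$ such that, for every $N$ and every SOS1 tree with $S$ leaves, formulation (1) has*

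1. *a split tree with at most $(L+2)S$ leaves that $\frac1{2q}$-simulates it, and*
2. *a split tree with at most $\big(L+1+(4qL+1)^{\lceil N/q\rceil}\big)S$ leaves that simulates it exactly.*

*Both trees branch only on sums of binary variables. In particular, $q=N$ gives an exact simulation with at most $49N^2L^3$ binary variables per choice and at most $7NLS$ leaves.*

*Proof.* Take the encoding of Lemma 3.2, with $g_E:=\sum_\rho f_{E,\rho}$ and $c_E:=2L-1$. For $i\in E$ we have $g_E(b^i)\ge R>2qc_E$. Thus (3) holds with $\varepsilon=1/(2q)$, and Lemma 3.1 proves Claim 1.

For Claim 2, we continue from the leaf that represents a box $B$. Let $\mathcal E_k$ consist of the nonempty sets among $[l_k-1]$ and $[n]\setminus[r_k]$. Partition $[N]$ into $\lceil N/q\rceil$ groups of at most $q$ choices, and fix a group $G$. Let $\Phi_\rho(u)$ be the sum of the distinct variables that occur in the forms $f_{E,\rho}(u^k)$ with $k\in G$ and $E\in\mathcal E_k$. Every point of $Q$ in this leaf satisfies

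$$\sum_{\rho=1}^R\Phi_\rho(u)\le\sum_{k\in G}\sum_{E\in\mathcal E_k}g_E(u^k)\le2q(2L-1)<R. \tag{6}$$

Branch on $\Phi_1\le0$ or $\Phi_1\ge1$. In the up-branch do the same with $\Phi_2$, and continue up to $\Phi_R$. This creates $R+1$ leaves. The last up-branch has $\Phi_\rho\ge1$ for all $\rho$, so its relaxation is empty by (6). In the branch $\Phi_\rho\le0$, property (5) gives

$$y^k(E)\le f_{E,\rho}(u^k)=0\qquad\forall k\in G,\ E\in\mathcal E_k.$$

Treating the groups one after another produces at most $(R+1)^{\lceil N/q\rceil}$ leaves, and their relaxations all lie in $Y_0(B)$. This proves Claim 2. For $q=N$, the factor is $4NL+L+2\le7NL$. □

The colors can be chosen explicitly, as in [10], at the cost of further logarithmic factors. Take $R=K=p$ for a prime $p$ with $2qL^2<p\le4qL^2$. Read the binary digits of the position of $I$ within its level, counted from zero, as the coefficients of a polynomial over $\mathbb F_p$. Let $\varphi_\rho(I)$ be its value at $\rho$. Two intervals of one level then share a color for fewer than $L$ values of $\rho$. The proof works with $c_E=L^2$, and gives $m=O(q^2L^5)$ with $p$ in place of $4qL$.

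General integer variables give a second way to satisfy (3), and this one needs only variable branching.

**Proposition 3.4.** *Let $0<\varepsilon<1$, $U\ge1$, $\beta:=\lceil1/\varepsilon\rceil$ and $s:=1+\lfloor\log U/\log\beta\rfloor$. There is an encoding in $\{0,\dots,U\}^m$ with $m=L+2\lceil(n-1)/s\rceil$ for which variable branching $\varepsilon$-simulates every SOS1 tree with $S$ leaves using at most $(L+2)S$ leaves. In particular, $m=L+2$ if $U\ge\beta^{n-2}$.*

*Proof.* Start with the digits. For each $\tau\in\{0,s,2s,\dots\}$ with $\tau<n-1$, add a coordinate whose value for alternative $i$ is

$$z_\tau(i):=\begin{cases}0,&i\le\tau+1,\\ \beta^{\min\{i-\tau-2,\ s-1\}},&i\ge\tau+2.\end{cases}$$

It is nondecreasing in $i$ and at most $U$.

For $E=[n]\setminus[t]$ with $\tau<t\le\tau+s$, let $g_E$ be this coordinate and $c_E:=z_\tau(t)$. Either $c_E=0$ and $z_\tau(t+1)=1$, or $z_\tau(t+1)=\beta c_E>0$. Hence (3) holds. The mirrored coordinates $z_\tau(n+1-i)$ serve the sets $[t]$, and Lemma 3.1 applies. □

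## 4. Lower Bounds

We begin with separable formulations. Any long sequence of short codes has an affine dependency in which the last code carries substantial weight.

**Lemma 4.1.** *Let $b^1,\dots,b^n\in\{0,\dots,U\}^m$ and $M:=m+1$, and suppose that $n\ge2M\log(4MU)$. Then there are $t\in[n-1]$ and $\alpha\in\mathbb R^t$ with at most $M$ nonzero entries such that*

$$b^{t+1}=\sum_{j=1}^t\alpha_jb^j,\qquad\sum_{j=1}^t\alpha_j=1,\qquad\|\alpha\|_1\le\sqrt{7M}.$$

*Proof.* Put $p^j:=(1,b^j)\in\mathbb Z^M$. It suffices to write some $p^{t+1}$ as a linear combination of its predecessors with $\|\alpha\|_1\le\sqrt{7M}$. A basic solution of minimum $\ell_1$-norm then has at most $M$ nonzero entries. Suppose that no such combination exists.

We work in the span of all the $p^j$, of dimension $s\le M$. Let $w_j:=(1+1/M)^j$, so that $\sum_{j\le t}w_j\le Mw_{t+1}$. Let $A_t:=\sum_{j\le t}w_jp^j(p^j)^\top$. For $\eta>0$, $0\le t<n$ and $p:=p^{t+1}$,

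$$\frac{\det(\eta I+A_{t+1})}{\det(\eta I+A_t)}=1+w_{t+1}\,p^\top(\eta I+A_t)^{-1}p. \tag{7}$$

If $p$ has distance $\delta>0$ from the span of its predecessors, then (7) is at least $\delta^2/\eta$. There are $s$ such steps. The product of their values $\delta^2$ is the Gram determinant of independent integer vectors, so it is at least one. These steps together contribute at least $\eta^{-s}$, which cancels $\det(\eta I)=\eta^s$.

In every other step, $p=A_tv$ for some $v$, and (7) tends to $1+w_{t+1}v^\top A_tv$ as $\eta\to0$. The coefficients $\alpha_j:=w_j(p^j\cdot v)$ represent $p$. By our assumption and the Cauchy–Schwarz inequality,

$$7M<\|\alpha\|_1^2\le\Big(\sum_{j\le t}w_j\Big)v^\top A_tv\le Mw_{t+1}\,v^\top A_tv.$$

So the limit of (7) exceeds $8$, and $\det A_n\ge8^{n-M}$.

On the other hand, the trace of $A_n$ is at most $M^2U^2w_{n+1}$. Hence $\det A_n\le(MU)^{2M}e^{n+1}$. Since $\log e<3/2$, the two bounds give

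$$n\le\tfrac43M\log(MU)+2M+1<2M\log(4MU),$$

a contradiction. □

The integer variables cannot detect a movement of $y$ along this dependency. A small tree has a leaf in which most choices can make such a movement.

**Theorem 4.2.** *Consider a separable formulation with $m$ integer variables of range $U$ per choice, and let $M:=m+1$. Suppose that $n\ge2M\log(4MU)$ and $0<\varepsilon\le1/(22\sqrt M)$. Then there is $T\in[n]^N$ such that every branching tree that proves the bound $\varepsilon N$ for (2) has at least $\exp(N/(28M))$ leaves.*

*Proof.* For each choice $k$ and alternative $i$, fix an integer point $b^{k,i}$ such that $(e^i,b^{k,i})$ lies in the $k$th factor of the formulation. Apply Lemma 4.1 to these points, and call the results $T_k$ and $\alpha^k$. We extend $\alpha^k$ by zeros to $\mathbb R^n$.

Let $J_k:=\{j:\alpha^k_j>0\}$ and $a_k:=\sum_{j\in J_k}\alpha^k_j\le\sqrt{7M}$. Define a probability distribution on $J_k$ by

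$$\mu^k_j:=\frac{\alpha^k_j}{2a_k}+\frac1{2|J_k|}\ \ge\ \frac1{2M}.$$

Draw a selection $x$ with independent coordinates $x_k\sim\mu^k$, and let $b(x):=(b^{k,x_k})_{k\in[N]}$.

Consider a tree with $S<\exp(N/(28M))$ leaves. Some leaf $W$ contains $b(x)$ with probability at least $1/S$. Let $\nu$ be the distribution of $x$ conditioned on this event, with marginals $\nu^k$. By convexity, $\bar u:=\mathbb E_\nu\,b(x)$ lies in $W$. Subadditivity of entropy gives the following bound on the relative entropies, taken with natural logarithms:

$$\sum_kD(\nu^k\|\mu^k)\le D\Big(\nu\,\Big\|\,\bigotimes_k\mu^k\Big)\le\ln S<\frac N{28M}.$$

Call $k$ *good* if $\nu^k_j\ge\mu^k_j/2$ for all $j\in J_k$. We have $D(\nu^k\|\mu^k)=\sum_j\mu^k_j\,\psi(\nu^k_j/\mu^k_j)$, where $\psi(z):=z\ln z-z+1$. The function $\psi$ is nonnegative and exceeds $1/7$ on $[0,1/2]$. A choice that is not good therefore contributes more than $1/(14M)$, so more than $N/2$ choices are good.

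Put $y^k:=\nu^k+2\varepsilon(e^{T_k+1}-\alpha^k)$ if $k$ is good, and $y^k:=\nu^k$ otherwise. Since $8\varepsilon a_k\le8\sqrt7/22<1$, every good $k$ and $j\in J_k$ satisfy

$$\nu^k_j\ge\frac{\alpha^k_j}{4a_k}\ge2\varepsilon\alpha^k_j.$$

Thus $y^k\ge0$. Lemma 4.1 gives $\sum_iy^k_i=1$ and $\sum_iy^k_ib^{k,i}=\bar u^k$. As the formulation is a product of convex sets, it contains $(y,\bar u)$, and so $y\in Y(W)$.

Finally, $y^k(>T_k)$ equals $2\varepsilon\le1/2$ for good $k$ and zero otherwise. Hence $y$ satisfies the inequalities in (2) and has objective value greater than $\varepsilon N$. □

For large $n$, the theorem applies to the binary, Gray and zig-zag codes in (1). It also shows that the constructions of Section 3 cannot be substantially improved for a fixed tolerance.

**Corollary 4.3.** *Fix $n$, $U$ and $0<\varepsilon<1/2$. Let $m^*$ be the least number of integer variables of range $U$ in a formulation of one choice with the following property: for all $N$, its $N$-fold product $\varepsilon$-simulates every SOS1 tree with $S$ leaves by a branching tree whose number of leaves is polynomial in $N$ and $S$. Then*

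$$\min\Big\{\frac1{484\,\varepsilon^2},\ \frac n{2\log(4nU)}\Big\}-1\ <\ m^*\ \le\ \min\Big\{\frac{49L^3}{\varepsilon^2},\ L+2+\frac{4n\log\lceil1/\varepsilon\rceil}{\log(2U)}\Big\}.$$

*In particular, $m^*$ equals $\min\{\varepsilon^{-2},\,1+n/\log(2U)\}$ up to a factor polynomial in $\log(n/\varepsilon)$.*

*Proof.* The upper bounds follow from Theorem 3.3 with $q=\lceil1/(2\varepsilon)\rceil\le1/\varepsilon$, and from Proposition 3.4, where $2s\ge\log(2U)/\log\beta$. If the lower bound failed, Theorem 4.2 would apply. Then $\varepsilon$-simulating $\mathcal C_T$, which has at most $N+1$ leaves, would take exponentially many leaves in $N$. The last statement uses $m^*\ge1$ and $\log(4nU)\le2\log(2n)\log(2U)$. □

We now turn to exact simulation and drop separability, so that an integer variable may depend on all the choices. The proof shows that small trees force the convex hull of the codes to have more chains of faces than a lattice polytope of its size can have.

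**Theorem 4.4.** *Consider any formulation of $N$ choices with $d$ integer variables of range $U$, and let*

$$h:=1+\Big\lceil\frac{9d}N\log\big(n(d+1)U\big)\Big\rceil.$$

*If $h\le n$, then there is $T\in[n]^N$ such that every branching tree that proves the bound $0$ for (2) has more than $\exp(N/(20h))$ leaves.*

*Proof.* Suppose that for every $T\in[h]^N$ some tree with at most $S$ leaves proves the bound $0$, where $\ln S\le N/(20h)$. For each $x\in[h]^N$, fix an integer point $b(x)$ with $(e(x),b(x))\in Q$. Let $P$ be the convex hull of these points. We say that a face of $P$ *contains* $x$ if it contains $b(x)$.

*Step 1: leaves give faces.* Fix $T$ and a leaf $W$ of its tree such that $C:=\{x\le T:\ b(x)\in W\}$ is nonempty. Let $(\bar y,\bar u)$ be the average of $(e(x),b(x))$ over $C$. Then $\bar u\in W$, and the smallest face $F$ of $P$ containing $\bar u$ contains all of $C$.

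Suppose that $F$ also contains some $x'\not\le T$. Since $\bar u$ is in the relative interior of $F$, it is a convex combination of the points $b(x)$ with positive weight on $x'$. This gives $(y',\bar u)\in Q$ with positive objective value. The point $(\bar y+y')/2\in Y(W)$ then satisfies the inequalities in (2) and has positive value, which is impossible.

So there are faces $F(T,1),\dots,F(T,S)$, possibly repeated, that together contain every $x\le T$ and no other $x\in[h]^N$.

*Step 2: there are few chains.* For each nonempty face $G$, fix $d+1$ of its vertices, repetitions allowed, that affinely span it. Let $\sigma(G)$ be their sum. A chain $G_h\supseteq\dots\supseteq G_2$ of nonempty faces is determined by $\sum_j\sigma(G_j)$. Indeed, this sum divided by $(h-1)(d+1)$ lies in the relative interior of $G_h$, and so identifies $G_h$. We can then subtract $\sigma(G_h)$ and repeat. The sum is an integer vector with entries between $0$ and $(h-1)(d+1)U$. Hence there are at most $(h(d+1)U)^d$ chains.

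*Step 3: chains record many bits.* Take $x\in[h]^N$ and bits $\omega_{kj}$ for $k\in[N]$ and $2\le j\le h$. Define $T^j\in[h]^N$ by

$$T^j_k:=\max\{x_k,\ j-1+\omega_{kj}\}.$$

Let $c_j$ be the least index such that $F(T^j,c_j)$ contains $x$, and put $G_j:=\bigcap_{i\ge j}F(T^i,c_i)$. These faces form a chain, and each contains $x$.

Let $\hat\omega_{kj}:=1$ if $G_j$ contains a selection with $k$th coordinate $j$, and $\hat\omega_{kj}:=0$ otherwise. If $x_k<j$ and $\omega_{kj}=0$, then $T^j_k=j-1$ and so $\hat\omega_{kj}=0$. Call the pair $(k,j)$ *lost* if $x_k<j$, $\omega_{kj}=1$ and $\hat\omega_{kj}=0$. Let $\lambda(x,\omega)$ be the number of lost pairs. We claim that for every $\omega$,

$$\sum_{x\in[h]^N}h^{-N}\exp\big(\lambda(x,\omega)/h\big)\le S^{h-1}. \tag{8}$$

To see this, fix $\omega$ and any $c=(c_2,\dots,c_h)\in[S]^{h-1}$. We generate a random selection, starting with all coordinates unassigned and $G_{h+1}:=P$. For $j=h,h-1,\dots,2$, do the following with independent coins.

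1. Give each unassigned $k$ with $\omega_{kj}=0$ the value $j$ with probability $1/j$.
2. Let $T_k$ be the value of $k$ if it is assigned, and $j-1+\omega_{kj}$ otherwise. Put $G_j:=G_{j+1}\cap F(T,c_j)$.
3. Consider each unassigned $k$ with $\omega_{kj}=1$. If $G_j$ contains a selection with $k$th coordinate $j$, give $k$ the value $j$ with probability $1/j$. Otherwise skip its coin.

Coordinates that are still unassigned at the end get the value $1$.

Let $x$ be a selection whose index sequence is $c$, and follow the run whose coins agree with $x$. In round $j$ we have $T=T^j$, so the faces $G_j$ are those defined for $x$ above. Since $G_j$ contains $x$, no coin with $x_k=j$ is skipped. The skipped coins are exactly the lost pairs.

If no coin were skipped, the run would have probability

$$\prod_{k=1}^N\frac1{x_k}\prod_{j=x_k+1}^h\Big(1-\frac1j\Big)=h^{-N}.$$

Each skipped coin multiplies this by $j/(j-1)\ge e^{1/h}$. Thus the terms of (8) with index sequence $c$ add up to at most one. Summing over $c$ proves (8).

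*Step 4: counting.* Now let $x$ and $\omega$ be uniform and independent. By (8) and Jensen's inequality,

$$\mathbb E\,\lambda\le h(h-1)\ln S\le(h-1)N/20.$$

Given $x$ and the chain, guess that $\omega_{kj}=\hat\omega_{kj}$ if $x_k<j$, and that $\omega_{kj}=0$ otherwise. Guesses of the first kind fail only on lost pairs. The expected number of guesses of the second kind is $(h-1)N/2$, and each fails with probability $1/2$. So the expected fraction of wrong guesses is at most $1/4+1/20=0.3$.

The binary entropy of $0.3$ is less than $8/9$. By subadditivity and concavity, the pattern of wrong guesses has less than $\frac89(h-1)N$ bits of entropy. This pattern, the chain and $x$ together determine $\omega$. Step 2 therefore gives

$$(h-1)N=H(\omega\mid x)<d\log\big(h(d+1)U\big)+\tfrac89(h-1)N.$$

Since $h\le n$, this contradicts the definition of $h$. □

**Corollary 4.5.** *Suppose that a formulation of $N$ choices with $d$ integer variables of range $U$ exactly simulates every tree $\mathcal C_T$ with at most $S$ leaves. If $U$ and $S$ are bounded by a fixed polynomial in $nN$, then*

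$$\frac dN=\Omega\Big(\frac{\min\{n,N\}}{\log^2(nN)}\Big).$$

*Proof.* We may assume $d\le nN$. Then $\Lambda:=(d/N)\log(n(d+1)U)$ is $O((d/N)\log(nN))$. By convexity, different selections have different integer points, so $(U+1)^d\ge n^N$ and $\Lambda\ge1$. Hence $h\le11\Lambda$. Theorem 4.4 gives either $h>n$ or $\ln S>N/(20h)$, and both imply the claim. □

## 5. Selecting Encodings

Theorem 3.3 gives a hierarchy of encodings indexed by $q$. Its trees branch on sums of variables, and exact simulation costs a factor of about $N$. An elementary argument shows that both features are necessary for binary codes.

**Proposition 5.1.** *Let $b^1,\dots,b^n\in\{0,1\}^m$ be distinct with $m\le n-2$, and use (1) for each choice. There is $T\in[n]^N$ such that*

1. *every exact simulation of $\mathcal C_T$ has at least $(N+1)(N+2)/2$ leaves, and*
2. *for every $\varepsilon<1$, every $\varepsilon$-simulation of $\mathcal C_T$ by variable branching has at least $e^{N/n}$ leaves.*

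*Proof.* The codes are affinely dependent, so some $b^{t+1}$ is an affine combination of $b^1,\dots,b^t$, where $t\ge2$. Take $T:=(t,\dots,t)$. For $0\le j\le N$, let $B_j$ be the leaf of $\mathcal C_T$ reached by exactly $j$ down-branches. If a leaf $W$ of an $\varepsilon$-simulation contains the code of a selection in $B_j$, then $Y(W)\subseteq Y_\varepsilon(B_j)$, because the boxes are disjoint.

For Claim 1, take such a leaf $W$ and $k\le j$. The selections in $W$ must miss some value of $[t]$ in coordinate $k$. Otherwise their average could be moved along the dependency to put weight on $t+1$ without changing $u$. If at most $j$ leaves covered $B_j$, we could pick $x\in B_j$ whose $k$th coordinate is missed by the $k$th leaf, for each of these leaves. So $B_j$ needs at least $j+1$ leaves, and summing over $j$ proves the claim.

For Claim 2, every relaxation is a product of faces of $\Delta^n$, each obtained by fixing coordinates of the code. Such a face contains $e^{t+1}$ whenever it contains $e^1,\dots,e^t$. A leaf therefore covers at most $(t-1)^N$ of the $t^N$ selections in $B_N$, and $t/(t-1)\ge e^{1/n}$. □

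For a fixed tolerance, Corollary 4.3 settles the size of separable formulations up to polylogarithmic factors. For exact simulation we have not determined the best size. With polynomial overhead and polynomially bounded integer variables, it lies between $\min\{n,N\}$ and $\min\{n,N^2\}$ variables per choice, up to polylogarithmic factors.

Finally, these results concern the number of integer variables and the size of trees. The formulations keep the $n$ continuous variables of (1), and the encodings of Theorem 3.3 are smaller than the incremental one only when $n$ is large compared with $q^2$. The lower bounds do not cover presolve or cutting planes, either of which can solve (2) quickly. We make no claim about running times in current solvers.
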